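\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\tl}{\operatorname{tl}}
\newcommand{\Trim}{\operatorname{Trim}}
\newcommand{\reg}{\operatorname{reg}}

\title{Knapsack Constrained Submodular List Prediction\\ against the Best Ranking Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a policy that ranks items and takes them in order until a length budget runs out, where the resulting list is scored by a monotone submodular reward. Existing reductions to cost-sensitive classification imitate the greedy algorithm. They give no guarantee relative to the list that the best such policy builds. We determine the best ratio a reduction can achieve against this benchmark, with the budget enforced on every instance. For ROUGE recall, and for every other sum of nondecreasing concave functions of counts, the ratio is $1-\epsilon$, and a single batch classification problem of polynomial size suffices. For general monotone submodular rewards the ratio is $1-1/e-\epsilon$, and improving on $1-1/e$ requires exponentially accurate classification. No constant ratio is possible from pairwise comparisons, or against policies whose ranking depends on the partial list.
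\end{abstract}

\section{Introduction}

Extractive summarizers, recommenders and retrieval systems all have to fill a limited amount of space with items of different sizes. A second item on the same topic adds less than the first, so the quality of the output is usually modeled by a monotone submodular function. When this function is known, greedy selection with partial enumeration achieves a $1-1/e$ approximation under a knapsack constraint \cite{svir}. In prediction problems it is known only on training data. A ROUGE score \cite{rouge}, for example, can be computed only where reference summaries exist.

One line of work builds a model of list quality and optimizes that model at test time \cite{lb10,kt}. A second line reduces list prediction to simpler learning problems by imitating the greedy algorithm \cite{sg}. ConSeqOpt \cite{dey} trains one cost-sensitive classifier per position, and SCP \cite{ross} trains one policy for all positions. Zhou et al.\ \cite{zhou} extend both to knapsack constraints, and implement the policy as a ranker over sentences.

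The guarantee in \cite{zhou} is a $1-1/e$ fraction of the value of a \emph{randomized} list of policies, in which each proposed item survives with probability one over its length. The learner's last item may also overflow the budget, unless the benchmark is halved. A comparison with the deterministic optimal policy is left open. For a single policy there is a further difficulty. The benchmark policies in \cite{ross,zhou} each contribute one item, chosen without regard to the list. They capture the first choice of a ranker and say nothing about its later choices. Hence, even if the class contains a ranker that writes excellent summaries, these guarantees do not promise a good summary.

In this paper the benchmark is the best ranker in the class, run deterministically until the budget stops it. We make no realizability assumption, and our lists always respect the budget. We prove three results.
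\begin{enumerate}
\item For a class of rewards that includes ROUGE recall and weighted coverage, \emph{one} call to a cost-sensitive classifier gives ratio $1-\epsilon$ (Theorem~\ref{thm:main}). Neither the greedy loss of $1/e$ nor interactive training is needed. The number of labeled instances depends on neither the budget nor the number of items.
\item For arbitrary monotone submodular rewards, polynomially many calls give ratio $1-1/e-\epsilon$ (Theorem~\ref{thm:general}).
\item The constant $1-1/e$ is optimal, and the exponential dependence on $1/\epsilon$ in the first result is unavoidable. Reductions to pairwise ranking admit no constant ratio, and neither do benchmarks that re-rank after every choice (Theorem~\ref{thm:lower}).
\end{enumerate}

Earlier reductions from ranking to classification concern pairwise losses \cite{balcan,am}. For measures that emphasize the top of a ranking, there are surrogates that are consistent under margin conditions \cite{kar}, and characterizations of statistical learnability \cite{raman}. Our starting point comes from random utility theory: choices from subsets determine, by inclusion--exclusion, which items are ranked above a given item \cite{bm,falmagne}. The exact formula has exponential weight. We replace it by a polynomial approximation, as is done for inclusion--exclusion in \cite{ln} and for choice models in \cite{chier}. Corrections for sampled top-$k$ metrics \cite{kr} are related in spirit. The new issues here are that items interact through the reward, and that the knapsack must be respected exactly. The optimality of $1-1/e$ uses a sharpening of the multi-peak submodular functions of Dobzinski and Vondr\'ak \cite{dv}.

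\section{Background}

Let $S$ be a set of at most $n$ items with lengths $\ell(s)>0$. A set $P$ is \emph{feasible} if $\ell(P)=\sum_{s\in P}\ell(s)\le W$, where $W>0$ is the budget. We identify a list with its set of items, and write $P+s=P\cup\{s\}$ and $f(s\mid P)=f(P+s)-f(P)$. A \emph{reward} is a function $f:2^S\to[0,1]$ with $f(\emptyset)=0$ and two properties:
\begin{enumerate}
\item \textbf{Submodularity:} $f(s\mid P)\ge f(s\mid P')$ whenever $P\subseteq P'$.
\item \textbf{Monotonicity:} $f(P)\le f(P')$ whenever $P\subseteq P'$.
\end{enumerate}
A \emph{capped count reward} is a reward given in the form
\begin{equation}\label{eq:capped}
f(P)=\sum_j w_j\min\{1,a_j(P)\},\qquad a_j(P)=\sum_{s\in P}a_j(s),\qquad w_j,\,a_j(s)\ge0 .
\end{equation}
A nondecreasing concave function that vanishes at zero agrees, on any finite set of nonnegative arguments, with a nonnegative combination of functions $\min\{t,c\}$. So \eqref{eq:capped} covers all sums of such functions of counts \cite{sk}. Replacing $a_j(s)$ by $\min\{1,a_j(s)\}$ does not change $f$. A term with $a_j(S)<1$ is additive and can be rescaled, or dropped if it is zero. We therefore assume $a_j(s)\le1\le a_j(S)$. Then $a_j(P)\le n$ and $\sum_jw_j=f(S)\le1$.

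\section{Contextual Submodular Prediction with Ranking Policies}

States $x$ are drawn independently from an unknown distribution $D$. Each state has its own items $S_x$, lengths and reward $f_x$. The reward is available only on training states.

A \emph{ranker} $\pi$ assigns to each state a total order on $S_x$, for instance by sorting a score computed from features of $x$ and $s$. Offered a nonempty candidate set $M$, it picks the first item $\pi(x,M)$ of $M$. Apply $\pi$ repeatedly to the items not yet chosen, and stop at the first choice that does not fit. The result $L_\pi(x)$ is the longest feasible prefix of the order. For a class $\Pi$ of rankers, our benchmark is\footnote{This is the best single policy on its own lists. It is not comparable to the best list of several different policies. We make no claim about benchmarks that pass over an overflowing item and continue. Our own lists can be topped up in this way without loss.}
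\[
F^*=\sup_{\pi\in\Pi}F(\pi),\qquad F(\pi)=\E_{x\sim D}\,f_x(L_\pi(x)).
\]

A \emph{cost-sensitive example} is a triple $(x,M,c)$ with $c:M\to[0,1]$, on which $\pi$ pays $c(\pi(x,M))$. The regret $\reg(\pi)$ on a distribution of examples is the expected cost of $\pi$ minus the infimum of this cost over $\Pi$. A \emph{$\gamma$-oracle} takes a finitely supported distribution of examples and returns a member of $\Pi$ with regret at most $\gamma$. This is the learner's only access to $\Pi$. Running times assume exact real arithmetic.

\subsection{Algorithm}\label{sec:alg}

Fix an integer $r\ge2$ and a tolerance $\zeta\in(0,1/2)$. We omit the state from the notation when it is fixed.

We first relax the budget in a way that can be repaired. The \emph{length order} lists the items from longest to shortest, with ties broken in a fixed way. The \emph{head} $\hd P$ consists of the first $\min\{r,|P|\}$ items of $P$ in this order, and the \emph{tail} $\tl P$ is the rest. Define the load
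\[
u(P)=\frac{\ell(\tl P)}{W-\ell(\hd P)}.
\]
Here $0/0=0$, and $u(P)=\infty$ in all other cases where the denominator is not positive. Thus $P$ is feasible exactly when $u(P)\le1$. We call $P$ \emph{nearly feasible} if $u(P)\le1+1/r$. To obtain $\Trim(P)$, number the items of $P$ in length order and delete one uniformly random residue class modulo $r$. Let $L^+_\pi$ be the longest nearly feasible prefix of $\pi$. Our prediction is $\Trim(L_\pi^+)$, which is always feasible (Lemma~\ref{lem:trim}). Its expected reward is
\[
G(\pi)=\E\, f_x\big(\Trim(L^+_\pi(x))\big).
\]

We next smooth the cutoff. Lemma~\ref{lem:step} gives a polynomial $p$ for which $\theta(t)=p(2^{-t})$ is nonincreasing on $[0,\infty]$ and
\begin{equation}\label{eq:theta}
\theta(0)=1,\qquad \theta(1)\ge1-\zeta,\qquad\theta(1+1/r)\le\zeta,\qquad\theta(\infty)=0 .
\end{equation}
Let $P_i$ be the set of the first $i$ items of $\pi$. The \emph{soft prefix} $K_\pi$ is the random prefix with
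\[
\Pr(K_\pi\supseteq P_i)=\theta(u(P_i)).
\]
It is well defined because $u$ is monotone (Lemma~\ref{lem:trim}). By \eqref{eq:theta},
\begin{equation}\label{eq:sandwich}
\Pr(K_\pi\supseteq L_\pi)\ge1-\zeta,\qquad \Pr(K_\pi\subseteq L^+_\pi)\ge1-\zeta .
\end{equation}
The same function smooths the caps in \eqref{eq:capped}:
\[
\tilde f(P)=\sum_jw_j\int_0^{a_j(P)}\theta(t)\,dt .
\]

\subsubsection{Reduction to Classification}

Let $B_s$ be the set of items that $\pi$ ranks above $s$. Then
\begin{equation}\label{eq:choice}
\pi(x,M+s)=s\quad\Longleftrightarrow\quad B_s\cap M=\emptyset .
\end{equation}
So one classification decision tests whether a prefix of the ranking avoids $M$. Call a set function $\phi$ \emph{$C$-representable} if we can sample a set $M\subseteq S$ and a number $v\in[-C,C]$ such that
\[
\phi(P)=\E\big[v\,\one\{P\cap M=\emptyset\}\big]\qquad\text{for all }P\subseteq S .
\]
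Negative values of $v$ are allowed. Telescoping along the ranking gives, for every $\phi$,
\begin{equation}\label{eq:telescope}
\E\,\phi(K_\pi)=\phi(\emptyset)+\sum_{s\in S}g_s(B_s),\qquad g_s(B)=\theta(u(B+s))\,\big(\phi(B+s)-\phi(B)\big).
\end{equation}
For $\phi=\tilde f$, Lemma~\ref{lem:rep} provides explicit samplers that represent each $g_s$ with a polynomial bound. The smoothed reward of a whole list is then an affine function of the cost of a single decision. Algorithm~\ref{alg} generates the corresponding examples, with the scale $C$ given by Lemma~\ref{lem:transfer}. It never runs a policy to do so.

\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Input:} training states $x_1,\dots,x_T$, number of examples $m$, accuracies $\epsilon,\delta$.
\STATE Set $r=\lceil2/\epsilon\rceil$ and $\zeta=\delta/(n+4)$.
\FOR{$i=1$ \textbf{to} $m$}
\STATE Choose a training state $x$, and then an item $s\in S_x$, uniformly at random.
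\STATE Draw $(M,v)$ from the sampler for $g_s$ with $\phi=\tilde f_x$.
\STATE Form the example $(x,M+s,c)$ with $c(s)=\frac12-|S_x|v/C$ and $c=\frac12$ elsewhere.
\ENDFOR
\STATE Call the oracle once on these examples to obtain $\hat\pi$.
\STATE \textbf{return} the predictor $x\mapsto\Trim(L^+_{\hat\pi}(x))$.
\end{algorithmic}
\caption{Knapsack constrained list prediction from one classification problem.}\label{alg}
\end{algorithm}

\subsection{Theoretical Guarantees}

Throughout, $0<\delta\le\epsilon\le1/2$. The first result bounds the loss in list reward by the classification regret.

\begin{theorem}\label{thm:main}
Suppose every $f_x$ is a capped count reward. Generate examples as in Algorithm~\ref{alg}, with $x$ drawn from $D$. Then $C=(n/\delta)^{O(1/\epsilon)}$, and for every class $\Pi$ of rankers and every $\pi\in\Pi$,
\[
G(\pi)\ \ge\ (1-\epsilon)F^*-C\reg(\pi)-\delta .
\]
\end{theorem}

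The examples do not depend on $\Pi$. Each is generated in time polynomial in $C$ and the size of \eqref{eq:capped}. Because one state can supply many examples, $C$ does not enter the number of labeled states.

\begin{corollary}\label{cor}
Let $\Pi$ be finite and $\xi\in(0,1/2)$. Run Algorithm~\ref{alg} with a $(\delta/C)$-oracle. Then $T=O(\delta^{-2}\log(|\Pi|/\xi))$ states and $m=O(C^2\delta^{-2}\log(|\Pi|/\xi))$ examples suffice to ensure $G(\hat\pi)\ge(1-\epsilon)F^*-4\delta$ with probability at least $1-\xi$.
\end{corollary}

\subsubsection{General Submodular Rewards}

An arbitrary reward need not be close to a function that is representable with a polynomial bound. In that case we keep a mixture of rankers, linearize the reward around the current mixture, and iterate.

\begin{theorem}\label{thm:general}
Let $\Pi$ be finite, and let the rewards be arbitrary and accessible by value queries on training states. There is a learner whose lists are always feasible and have expected reward at least
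\[
(1-1/e-\epsilon)F^*-\delta .
\]
For some $C'=(n/\delta)^{O(1/\epsilon)}$, it makes at most $C'$ calls to a $(1/C')$-oracle and uses at most $C'\log(2|\Pi|)$ training states. Its running time is polynomial in these quantities.
\end{theorem}

\subsubsection{Limits of Learning Reductions}

An \emph{oracle learner} sees $T$ training states with their complete rewards, and a test state without its reward. It makes at most $Q$ adaptive calls to a $\gamma$-oracle, and then outputs a feasible list for the test state. Its computation is unrestricted. A call may contain any number of examples on any states, including the test state. As in the results above, $\gamma$ does not depend on $\Pi$.

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$ be sufficiently small and let $Q,T\ge2$ be arbitrary. In each case below, every oracle learner has expected reward at most $\alpha F^*$ on some instance with unit lengths and $F^*\ge1/3$, for some $\gamma$-oracle.
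\begin{enumerate}
\item[(i)] $\alpha=1-1/e+\epsilon$, for general rewards, all large $n$, and any $\gamma\ge e^{-c_\epsilon n}$. Here $c_\epsilon>0$ depends only on $\epsilon$.
\item[(ii)] $\alpha=1-\epsilon$, for additive rewards, some $n=O(\epsilon^{-3})$, and any $\gamma\ge2^{-c/\epsilon}$. Here $c>0$ is an absolute constant.
\item[(iii)] $\alpha=3/n$, for additive rewards and any $\gamma>0$, if every example has at most two candidates.
\item[(iv)] $\alpha=3/n$, for additive rewards, $W=2$ and any $\gamma>0$, if a policy's ranking may depend on the partial list. In this case each example also specifies a partial list.
\end{enumerate}
In each case $\log|\Pi|$ is polynomial in $n$, $1/\gamma$, $1/\epsilon$, $\log Q$ and $\log T$.
\end{theorem}

Since $T$ may be far larger than $\log|\Pi|$, the obstruction is not a lack of data. Part (i) matches Theorem~\ref{thm:general}. Part (ii) shows that the factor $C$ cannot be made polynomial in $n$, $1/\delta$ and $1/\epsilon$ together. Part (iii) applies to Weighted All Pairs \cite{wap}, the reduction used in \cite{zhou}, even if its pairwise loss is minimized to arbitrarily high fixed accuracy without a convex surrogate.

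\section{Application to Document Summarization}

Let the items be the sentences of a document cluster, with lengths measured in bytes. Let $j$ range over pairs consisting of a reference summary and a word occurring in it. Write $N_j$ for the count of the word in that reference, and $N_j(s)$ for its count in sentence $s$. Unigram ROUGE recall \cite{rouge,lb11} is
\[
f(P)=\frac{\sum_j\min\{N_j,\ \sum_{s\in P}N_j(s)\}}{\sum_jN_j}.
\]
This is \eqref{eq:capped} with $w_j=N_j/\sum_iN_i$ and $a_j(s)=N_j(s)/N_j$. The same holds for longer word sequences counted within sentences.

Corollary~\ref{cor} therefore applies to summarizers that score the sentences and take them in order up to a byte limit. One classification problem yields a summarizer whose ROUGE recall is arbitrarily close to that of the best scorer in the class. The score may use any features of the sentence and the cluster, including similarities to the other sentences. It may not use the partial summary. The experiments of \cite{zhou} do use such features, and Theorem~\ref{thm:lower}(iv) shows that no general guarantee of this kind can cover them.

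These results are reductions, so they assume that the classification problem can be solved. The factor $C$ is large for small $\epsilon$, and we make no empirical claims.

\section*{Appendix - Proofs of Theoretical Results}

\subsection*{Preliminaries}

Lemmas~\ref{lem:trim}--\ref{lem:transfer} establish the reduction. Lemma~\ref{lem:round} is used for general rewards, and Lemmas~\ref{lem:hide} and~\ref{lem:peaks} are used for the lower bounds.

\begin{lemma}\label{lem:trim}
The load $u$ is nondecreasing under inclusion. If $P$ is nearly feasible, then $\Trim(P)$ is feasible. Deleting a uniformly random one of $r$ disjoint subsets of any set $P$ leaves expected reward at least $(1-1/r)f(P)$. In particular, $\E f(\Trim(P))\ge(1-1/r)f(P)$.
\end{lemma}
\begin{proof}
We have $\ell(\hd P)=\max_{|H|\le r}\ell(P\cap H)$ and $\ell(\tl P)=\min_{|H|\le r}\ell(P\setminus H)$. Both are nondecreasing in $P$, hence so is $u$.

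Split $P$, in length order, into consecutive blocks of $r$ items. The tail consists of all blocks after the first. Trimming deletes an item from each full block, and that item has at least a $1/r$ fraction of the total length of the next block. So
\[
\ell(\Trim(P))\le\ell(\hd P)+(1-1/r)\,\ell(\tl P).
\]
This is at most $W$ when $u(P)\le1+1/r$.

For disjoint $D_1,\dots,D_r\subseteq P$, submodularity gives
\[
\sum_j\big(f(P)-f(P\setminus D_j)\big)\le f(P)-f\Big(P\setminus\bigcup_jD_j\Big)\le f(P).
\]
Dividing by $r$ proves the last claim.
\end{proof}

Write $\|p\|$ for the sum of the absolute values of the coefficients of a polynomial $p$.

\begin{lemma}\label{lem:step}
There is an explicit polynomial $p$ of degree $O(r\log(r/\zeta))$ with $\|p\|=(r/\zeta)^{O(r)}$ such that $\theta(t)=p(2^{-t})$ is nonincreasing and satisfies \eqref{eq:theta}.
\end{lemma}
\begin{proof}
Write $I=[2^{-1-1/r},\frac12]=[z_0-\kappa,z_0+\kappa]$, so that $\kappa=\Theta(1/r)$. With $\mathcal T_d$ the Chebyshev polynomial of degree $d$, put
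\[
q(z)=\mathcal T_d\big(1+\kappa^2-(z-z_0)^2\big)^2,\qquad p(z)=\int_0^zq\Big/\int_0^1q .
\]
Then $p$ is nondecreasing, $p(0)=0$ and $p(1)=1$.

On $[0,1]\setminus I$ the argument of $\mathcal T_d$ lies in $[0,1]$, so $q\le1$. On the middle half of $I$ the argument is at least $1+\kappa^2/2$. Since $\mathcal T_d(y)\ge\frac12(y+\sqrt{y^2-1})^d$ for $y\ge1$, we have $q\ge\frac14(1+\kappa)^{2d}$ there. Some $d=O(r\log(r/\zeta))$ therefore gives $\int_0^1q\ge1/\zeta$. It follows that $p(2^{-1-1/r})\le\zeta$ and $p(\frac12)\ge1-\zeta$.

The Chebyshev recurrence gives $\|\mathcal T_d\|\le3^d$, and the inner quadratic has norm at most $3$. Hence $\|p\|\le\|q\|\le81^d$.
\end{proof}

\begin{lemma}\label{lem:rep}
\begin{enumerate}
\item[(a)] Let $\phi_i$ be $C_i$-representable. Then $\phi_1\phi_2$ is $C_1C_2$-representable, $\sum_i\lambda_i\phi_i$ is $(\sum_i|\lambda_i|C_i)$-representable, and $P\mapsto\phi_1(P+s)$ is $C_1$-representable.
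\item[(b)] For $|H|\le r$, the functions $\one\{\hd P=H\}$ and $\one\{\hd P=H,\ s\in\tl P\}$ are $2^{r+1}$-representable.
\item[(c)] The functions $\theta(u(P))$ and $\tilde f(P)$ are $(nr/\zeta)^{O(r)}$-representable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For the product, sample independently and return $(M_1\cup M_2,v_1v_2)$. For the sum, pick $i$ with probability $q_i$ proportional to $|\lambda_i|C_i$, and return $(M_i,\lambda_iv_i/q_i)$. For the last function, replace $v_1$ by zero when $s\in M_1$.

(b) Constants $1$ and indicators $\one\{P\cap N=\emptyset\}$ are $1$-representable. So $\one\{s\in P\}=1-\one\{P\cap\{s\}=\emptyset\}$ is $2$-representable. If $|H|<r$, let $N=S\setminus H$. If $|H|=r$, let $N$ contain the items outside $H$ that precede the last item of $H$ in length order. Then
\[
\one\{\hd P=H\}=\one\{P\cap N=\emptyset\}\prod_{s'\in H}\one\{s'\in P\}.
\]
The second function is zero if $s\in H$. Otherwise it has one more factor $\one\{s\in P\}$.

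(c) Let $a$ be additive with $a(s)\in[0,\infty]$, and let $i\ge1$. Then $2^{-ia(P)}$ is $1$-representable: take $v=1$, and put each $s$ in $M$ independently with probability $1-2^{-ia(s)}$.

Write $p(z)=\sum_{i\ge1}p_iz^i$. For feasible $H$, let $a_H(s)=0$ on $H$ and $a_H(s)=\ell(s)/(W-\ell(H))\in(0,\infty]$ elsewhere. Then
\[
\theta(u(P))=\sum_{\substack{|H|\le r\\ \ell(H)\le W}}\one\{\hd P=H\}\sum_ip_i2^{-ia_H(P)},\qquad
\tilde f(P)=\sum_jw_j\sum_ip_i\frac{1-2^{-ia_j(P)}}{i\ln2}.
\]
By (a) and (b), these have bounds $(n+1)^r2^{r+1}\|p\|$ and $3\|p\|$ respectively.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\phi$ be $C_0$-representable and $\theta\circ u$ be $C_1$-representable, and put $C=4nC_0C_1$. We can sample an example $(x,M',c)$ such that, for every ranker $\pi$,
\[
\E\,\phi(K_\pi)=\phi(\emptyset)+C/2-C\,\E\,c(\pi(x,M')) .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rep}(a), each $g_s$ in \eqref{eq:telescope} is $2C_0C_1$-representable. Pick $s\in S$ uniformly, draw $(M,v)$ for $g_s$, and let $M'=M+s$. Set $c(s)=\frac12-|S|v/C\in[0,1]$, and $c=\frac12$ elsewhere. By \eqref{eq:choice},
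\[
\E\,c(\pi(x,M'))=\frac12-\frac1C\sum_{s\in S}g_s(B_s).
\]
Substituting into \eqref{eq:telescope} gives the claim.
\end{proof}

Part (a) of the next lemma combines the Poisson process argument of \cite{ccpv} with the non-oblivious weighting of \cite{fw,zhang}. Part (b) uses the sorted slots of \cite{st}. Treating a few items separately goes back to partial enumeration \cite{svir}. Here they are selected by length, because values are unknown at test time.

\begin{lemma}\label{lem:round}
Let $|H|\le r$ and $y\in[0,1]^S$. Let $R_\tau$ contain each $s$ independently with probability $1-e^{-\tau y_s}$, and define
\[
h(\tau)=\E f(H\cup R_\tau),\qquad\beta_s=\int_0^1e^{\tau-1}\,\E f(s\mid H\cup R_\tau)\,d\tau .
\]
\begin{enumerate}
\item[(a)] Every $B\subseteq S$ satisfies $(1-1/e)f(H\cup B)\le h(1)+\sum_s\beta_s(\one\{s\in B\}-y_s)$.
\item[(b)] Suppose $y_s=\Pr(s\in\tl K)$ for a random set $K$ that is always nearly feasible with head $H$. Then, without knowing $f$, we can sample a feasible set with expected reward at least $(1-1/r)^2h(1)$.
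\end{enumerate}
\end{lemma}
\begin{proof}
(a) Differentiation gives $h'(\tau)=\sum_sy_s\E f(s\mid H\cup R_\tau)$. By monotonicity and submodularity,
\begin{align*}
f(H\cup B)&\le h(\tau)+\sum_{s\in B}\E f(s\mid H\cup R_\tau)\\
&=h(\tau)+h'(\tau)+\sum_s(\one\{s\in B\}-y_s)\,\E f(s\mid H\cup R_\tau).
\end{align*}
Multiply by $e^{\tau-1}$ and integrate over $[0,1]$. The first two terms give $h(1)-h(0)/e\le h(1)$.

(b) If $|H|<r$, then $y=0$ and we output $H$. Otherwise, lay the items consecutively on $[0,\infty)$ in length order, giving $s$ an interval of length $y_s$. Draw one uniform point in each slot $[j,j+1)$, independently, and let $R$ be the set of items hit. Delete a uniformly random item of $H$ from $H\cup R$, call the result $P$, and output $\Trim(P)$.

We check that $P$ is nearly feasible. This is clear if $R=\emptyset$. Otherwise, all items of $R$ come after $H$ in length order. So $\hd P$ is $H$ with the deleted item replaced by the item from the first slot, and $\ell(\hd P)\le\ell(H)$. The item from any later slot is no longer than the average item length over the preceding slot. Hence
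\[
\ell(\tl P)\le\sum_sy_s\ell(s)\le(1+1/r)(W-\ell(H))\le(1+1/r)(W-\ell(\hd P)).
\]

For the value, note that $R_1$ is distributed as the set hit when each slot receives an independent Poisson$(1)$ number of uniform points. With the other slots fixed, the expected reward is a concave function of the number of points in one slot, by submodularity. By Jensen's inequality, replacing the Poisson number by exactly one point does not reduce the expected reward. Doing so slot by slot gives $\E f(H\cup R)\ge h(1)$. By Lemma~\ref{lem:trim}, the deletion and the trimming each lose at most a factor $1-1/r$.
\end{proof}

For the lower bounds, fix the items, the lengths, the budget, and a finite set $\mathcal B$ of \emph{behaviors}. A policy assigns a behavior to each state. For rankers, $\mathcal B$ is the set of all orders. A \emph{query} is an allowed candidate set, together with a partial list in case (iv). A behavior answers a query by picking a candidate.

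An \emph{$(a,b,\eta)$-pair} is a jointly distributed reward $f$ and behavior $\sigma$ with three properties:
\begin{itemize}
\item The list built by $\sigma$ has expected reward at least $a$.
\item Every fixed feasible list has expected reward at most $b$, where $b\le1$.
\item Conditionally on $f$, the answer of $\sigma$ to each single query is within total variation distance $\eta$ of the answer of a uniformly random behavior.
\end{itemize}

\begin{lemma}\label{lem:hide}
Suppose an $(a,b,\eta)$-pair exists. Let $\gamma\ge2\eta$ be positive and let $\xi\in(0,1/2)$. For every oracle learner there are an instance and a $\gamma$-oracle such that $F^*\ge a-\xi$ and the learner's expected reward is at most $b+6\xi$. Moreover, $\log|\Pi|=O(J\log(T|\mathcal B|/\xi))$, where $J=\lceil2\gamma^{-2}\ln(Q/\xi)\rceil$.
\end{lemma}
\begin{proof}
Let $D$ be uniform on $\lceil T/\xi^3\rceil$ states. Draw an independent copy $(f_x,\sigma_x)$ of the pair for each state, and let $\pi^*$ use $\sigma_x$ on $x$. Let $\Pi_0$ contain every policy that uses one common behavior on all but at most $J$ states. The class $\Pi=\Pi_0\cup\{\pi^*\}$ has the stated size. The oracle computes a minimizer over $\Pi_0$, breaking ties in a fixed way. It returns this minimizer unless $\pi^*$ is better by more than $\gamma$, in which case it returns $\pi^*$. This is a $\gamma$-oracle.

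Consider a modified run in which the minimizer over $\Pi_0$ is always returned. Condition on all rewards, the sampled states and the learner's coins. The calls of the modified run are then fixed, and the $\sigma_x$ are independent, each with its conditional law given $f_x$.

Fix a call, and let $q_x$ be its total probability on state $x$. Call $x$ light if $q_x\le1/J$. Fewer than $J$ states are not light. Consider the policy that copies $\pi^*$ on those states and uses one uniformly random behavior on all light states. It belongs to $\Pi_0$. Its mean cost on the light states exceeds the mean cost of $\pi^*$ there by at most $\eta\le\gamma/2$. Also $\sum_{x\text{ light}}q_x^2\le1/J$. By Hoeffding's inequality, the cost of $\pi^*$ on the light states is more than $\gamma/2$ below its mean with probability at most $e^{-\gamma^2J/2}\le\xi/Q$. Outside this event, the minimum cost over $\Pi_0$ is at most the cost of $\pi^*$ plus $\gamma$. A union bound shows that the real and modified runs agree with probability at least $1-\xi$.

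The test state occurs in training with probability at most $\xi$. If it does not, the output of the modified run is independent of its reward. So the learner's reward, averaged over instances, is at most $b+2\xi$. By Chebyshev's inequality, $F(\pi^*)\ge a-\xi$ with probability at least $1-\xi$. Some instance in this event gives the learner expected reward at most $(b+2\xi)/(1-\xi)\le b+6\xi$.
\end{proof}

The last lemma constructs a reward that is close to $1$ on every member of a large family of sets, and close to $1-1/e$ on typical sets of the same size. For a family with one member this is the gap behind \cite{nw}. The construction in \cite{dv} allows exponentially many members, but only one of them can influence any given set, and it would give $3/4$ here. We let several members act at once, and smoothly switch off the bonus of any item that two of them share.

\begin{lemma}\label{lem:peaks}
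Let $\lambda\in(0,1/10)$ and $\kappa=\lambda+1/(1-3\lambda)$. There is $\omega\in(0,\lambda]$, depending only on $\lambda$, with the following property. Let $\mathcal A$ be any family of $k$-subsets of $S$ whose pairwise intersections have size at most $\omega k$. Then some reward $f$ satisfies:
\begin{itemize}
\item $f(A)=1-\lambda$ for every $A\in\mathcal A$;
\item $f(R)\le1-e^{-\kappa}$ whenever $|R|\le k$ and $|R\cap A|\le\lambda k$ for every $A\in\mathcal A$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a nondecreasing, twice continuously differentiable function $g$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define $\varphi$ on $[0,1]$ by
\[
\varphi(0)=\varphi'(0)=0,\qquad\varphi''(t)=\frac{g(t/(2\lambda))}{(1+\lambda-t)^2}.
\]
Then $\varphi,\varphi',\varphi''$ are nonnegative and vanish on $[0,2\lambda]$. For $t\ge4\lambda$, integration from $4\lambda$ gives $\varphi'(t)\ge\frac1{1+\lambda-t}-\frac1{1-3\lambda}$. For $t<4\lambda$ this inequality is trivial. Hence, with $Z=\ln(1/\lambda)$,
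\begin{equation}\label{eq:bump}
\kappa-\lambda+\varphi'(t)\ge\frac1{1+\lambda-t}\ge\sqrt{\varphi''(t)},\qquad\kappa+\varphi(1)\ge Z .
\end{equation}
The last inequality follows by integrating the first over $[0,1]$.

For $v\in[0,1/k]^S$, write $v(A)=\sum_{s\in A}v_s$ and define
\[
w_s=1-g\Big(\sum_{A\ni s}g\big(v(A)/\lambda\big)\Big),\qquad
t_A=\sum_{s\in A}v_sw_s,\qquad
\rho(v)=\kappa\,v(S)+\sum_{A\in\mathcal A}\varphi(t_A).
\]
We claim that, for small enough $\omega$, all items $i,j$ satisfy
\begin{equation}\label{eq:claim}
\partial_i\rho\ge0\quad\text{and}\quad\partial_i\partial_j\rho\le\partial_i\rho\,\partial_j\rho\qquad\text{whenever }v(S)\le Z+2 .
\end{equation}
Fix such a $v$. Constants in $O(\cdot)$ below depend only on $\lambda$.

Call $A$ \emph{touched} if $v(A)>\lambda$. Let $q=\lceil(Z+4)/\lambda\rceil$ and assume $q^2\omega\le1$. Fewer than $q$ sets are touched, since $q$ of them would give $v(S)\ge q\lambda-q^2\omega\ge Z+3$. For untouched $A$, the term $g(v(A)/\lambda)$ and its first and second derivatives vanish at $v$. So the first and second derivatives of every $w_s$ are $O(1)$. The first derivatives are also nonpositive.

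Let $Y$ be the set of items lying in at least two touched sets. Then $v(Y)\le q^2\omega$. For $s\notin Y$, the argument of the outer $g$ in $w_s$ is at most $1$, so the first and second derivatives of $w_s$ vanish. Therefore
\begin{align*}
\partial_it_A&=\one\{i\in A\}\,w_i+O(\omega),\\
\partial_i\partial_jt_A&=\one\{i\in A\}\,\partial_jw_i+\one\{j\in A\}\,\partial_iw_j+O(\omega)\ \le\ O(\omega).
\end{align*}

Call $A$ \emph{active} if $t_A>2\lambda$. Only active sets contribute to the derivatives of $\sum_A\varphi(t_A)$. An active set has $v(A)>2\lambda$, so it is touched and $g(v(A)/\lambda)=1$. The chain rule now gives
\begin{align*}
\partial_i\rho&=\alpha_i+O(\omega),&\text{where }\ \alpha_i&=\kappa+w_i\sum_{A\ni i}\varphi'(t_A),\\
\partial_i\partial_j\rho&\le\alpha_{ij}+O(\omega),&\text{where }\ \alpha_{ij}&=w_iw_j\sum_{A\ni i,j}\varphi''(t_A).
\end{align*}
Here $1\le\alpha_i=O(1)$. An item in two active sets has $w_i=0$. So if $\alpha_{ij}\ne0$, exactly one active set $A$ contains $i$, and the same set is the only active one containing $j$. By \eqref{eq:bump},
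\[
\alpha_i\ge\lambda+w_i\big(\kappa-\lambda+\varphi'(t_A)\big)\ge\lambda+w_i\sqrt{\varphi''(t_A)},
\]
and likewise for $j$. Thus $\alpha_i\alpha_j\ge\alpha_{ij}+\lambda^2$. This also holds when $\alpha_{ij}=0$. For small $\omega$, the margin $\lambda^2$ absorbs the error terms, which proves \eqref{eq:claim}.

By \eqref{eq:claim}, the function $1-e^{-\rho}$ has nonnegative first and nonpositive second partial derivatives where $v(S)\le Z+2$. Define
\[
f(P)=\min\{1-\lambda,\ 1-e^{-\rho(\one_P/k)}\}.
\]
Clearly $f(\emptyset)=0$. It suffices to check monotonicity and submodularity on quadruples $P$, $P+i$, $P+j$, $P+i+j$. If $|P|\ge Zk$, then $\rho\ge Z$ on all four sets, and all four values equal $1-\lambda$. Otherwise, the square they span lies in the region $v(S)\le Z+2$. Both properties then hold before truncation, and truncation preserves them.

At $v=\one_A/k$ with $A\in\mathcal A$, no other set is touched. So $t_A=1$, and $\rho\ge Z$ by \eqref{eq:bump}. For $R$ as in the statement, no set is active, so $\rho\le\kappa$.
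\end{proof}

\subsection*{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $r=\lceil2/\epsilon\rceil$ and $\zeta=\delta/(n+4)$. Since $a_j(P)\le n$ and $\sum_jw_j\le1$, the bounds \eqref{eq:theta} give
\begin{equation}\label{eq:approx}
(1-\zeta)f(P)\le\tilde f(P)\le(1+1/r)f(P)+n\zeta .
\end{equation}
Let $\Phi(\pi)=\E\,\tilde f_x(K_\pi(x))$. Combining \eqref{eq:sandwich} and \eqref{eq:approx},
\[
F(\pi)-2\zeta\ \le\ \Phi(\pi)\ \le\ (1+1/r)\,\E f_x(L_\pi^+(x))+(n+2)\zeta .
\]
Lemma~\ref{lem:trim} gives $G(\pi)\ge(1-1/r)\,\E f_x(L^+_\pi(x))$. Put $\Delta(\pi)=\sup_{\pi'\in\Pi}\Phi(\pi')-\Phi(\pi)\ge0$. Then
\begin{equation}\label{eq:gap}
G(\pi)\ \ge\ \frac{r-1}{r+1}\big(F^*-\Delta(\pi)-(n+4)\zeta\big)\ \ge\ (1-\epsilon)F^*-\Delta(\pi)-\delta .
\end{equation}
Apply Lemma~\ref{lem:transfer} with $\phi=\tilde f_x$. By Lemma~\ref{lem:rep}(c), one value $C=(n/\delta)^{O(1/\epsilon)}$ works for all states. Averaging over $x$ gives $\Delta(\pi)=C\reg(\pi)$.
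\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Define $\hat\Phi$ as $\Phi$, with $D$ replaced by the empirical distribution of the training states. By \eqref{eq:approx}, $0\le\tilde f\le2$. Hoeffding's inequality and a union bound show that, with probability at least $1-\xi$, two statements hold for all $\pi\in\Pi$. First, $|\hat\Phi(\pi)-\Phi(\pi)|\le\delta/2$. Second, the average cost of $\pi$ on the $m$ examples is within $\delta/(2C)$ of its expectation given the training states.

By the second statement and Lemma~\ref{lem:transfer}, $\hat\pi$ maximizes $\hat\Phi$ to within $2\delta$. By the first, $\Delta(\hat\pi)\le3\delta$. Now apply \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $r=\lceil2/\epsilon\rceil$ and $\zeta=\delta/(4(n+2))$. Let $\pi^*$ attain $F^*$.

\emph{Predicting from a mixture.} Let $\nu$ be a distribution on $\Pi$ with explicitly listed support. On state $x$, draw $\pi\sim\nu$ and then $K=K_\pi(x)$. Let $\mathcal N$ be the event that $K$ is nearly feasible. For each $H$ with $|H|\le r$, put
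\[
y^H_s=\Pr(s\in\tl K\mid\mathcal N,\ \hd K=H),
\]
and $y^H=0$ if the condition has probability zero. These numbers can be computed from the rankings and the lengths. Let $h^H$ and $\beta^H$ be the quantities of Lemma~\ref{lem:round} for $(H,y^H)$.

If $\mathcal N$ fails, we output the empty list. Otherwise we apply Lemma~\ref{lem:round}(b) with $H=\hd K$. The expected reward is at least $(1-1/r)^2V(\nu)$, where
\[
V(\nu)=\E\big[\one_{\mathcal N}\,h^{\hd K}(1)\big].
\]

\emph{Linearization.} Let $\chi(P)$ be the vector of all indicators in Lemma~\ref{lem:rep}(b). It has at most $(n+1)^{r+1}$ coordinates. Put $\mu_\nu(x)=\E\,\chi(K)$, which is linear in $\nu$. Write $\mu_\pi$ for a point mass and $\mu^*=\mu_{\pi^*}$. Let $\psi_\nu(x)$ have entry $h^H(1)-\sum_s\beta^H_sy^H_s$ at coordinate $H$, and entry $\beta_s^H$ at coordinate $(H,s)$. For a set $P$ with head $H$,
\[
\psi_\nu(x)\cdot\chi(P)=h^H(1)+\sum_s\beta^H_s\big(\one\{s\in\tl P\}-y^H_s\big).
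\]
This is at most $n+1$ in absolute value. By Lemma~\ref{lem:round}(a), it is at least $(1-1/e)f_x(P)$.

We use the inner product $\langle\psi,\mu\rangle=\E_{x\sim D}[\psi(x)\cdot\mu(x)]$ and its norm. By \eqref{eq:sandwich},
\[
\langle\psi_\nu,\mu^*\rangle\ge(1-1/e)F^*-\zeta .
\]
For $P=K$, the sum over $s$ has mean zero given $\mathcal N$ and $\hd K=H$. Also $\mathcal N$ fails with probability at most $\zeta$. Hence $\langle\psi_\nu,\mu_\nu\rangle\le V(\nu)+(n+1)\zeta$. Together these give
\begin{equation}\label{eq:linear}
V(\nu)\ge(1-1/e)F^*-\langle\psi_\nu,\mu^*-\mu_\nu\rangle-\delta/4 .
\end{equation}

\emph{Learning the mixtures.} We run gradient ascent and implement the projections with the oracle, as in \cite{kkl}. The number $\Lambda=(n+1)^{r+2}$ bounds both $\|\psi_\nu\|$ and $\|\mu_\nu-\mu_{\nu'}\|$. Let $\eta=\delta/(4(\Lambda^2+4))$ and $N=\lceil\eta^{-2}\rceil$. Let $\nu_1$ be a point mass on any ranker returned by the oracle.

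In round $t\le N$, set $z=\mu_{\nu_t}+\eta\psi_{\nu_t}$ and $\nu=\nu_t$, and repeat two steps.
\begin{enumerate}
\item Find $\pi\in\Pi$ that maximizes $d(\pi)=\langle z-\mu_\nu,\mu_\pi-\mu_\nu\rangle$ to within $\eta^2$, and estimate $d(\pi)$ to within $\eta^2$.
\item If the estimate is at most $2\eta^2$, end the round with $\nu_{t+1}=\nu$. Otherwise move a fraction $\eta^2/\Lambda^2$ of the mass of $\nu$, proportionally, to $\pi$.
\end{enumerate}
Whenever mass is moved, $d(\pi)\ge\eta^2$, so $\|z-\mu_\nu\|^2$ drops by at least $\eta^4/\Lambda^2$. It starts at no more than $\eta^2\Lambda^2$. A round therefore has at most $\Lambda^4/\eta^2$ moves.

At the end of the round, $d(\pi^*)\le4\eta^2$. Since $\|z-\mu^*\|^2=\|z-\mu_\nu\|^2+\|\mu_\nu-\mu^*\|^2-2d(\pi^*)$, we get
\begin{align*}
\|\mu_{\nu_{t+1}}-\mu^*\|^2&\le\|z-\mu^*\|^2+8\eta^2\\
&\le\|\mu_{\nu_t}-\mu^*\|^2-2\eta\langle\psi_{\nu_t},\mu^*-\mu_{\nu_t}\rangle+\eta^2(\Lambda^2+8).
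\end{align*}
Summing over rounds,
\[
\frac1N\sum_{t=1}^N\langle\psi_{\nu_t},\mu^*-\mu_{\nu_t}\rangle\le\eta(\Lambda^2+4)=\delta/4 .
\]
We predict from $\nu_t$ for a uniformly random $t\le N$. By \eqref{eq:linear}, the expected reward is at least $(1-1/e-\epsilon)F^*-\delta/2$.

\emph{Implementing step 1.} On a training state, value queries give an unbiased estimate of each coordinate of $z(x)-\mu_\nu(x)$, bounded in absolute value by $n+2$. Indeed, $h^H(1)$ is estimated by $f_x(H\cup R_1)$, and $\beta^H_s$ by $e^{\tau-1}f_x(s\mid H\cup R_\tau)$ with $\tau$ uniform in $[0,1]$. Pick a coordinate uniformly, sample its indicator by Lemma~\ref{lem:rep}(b), and multiply $v$ by an independent estimate of the coordinate and by the number of coordinates. This represents $P\mapsto(z(x)-\mu_\nu(x))\cdot\chi(P)$ with bound $(n+2)(2n+2)^{r+1}$.

Lemma~\ref{lem:transfer} now gives a distribution of examples and a scale $C=(n/\delta)^{O(1/\epsilon)}$ such that $d(\pi)$ equals $C$ times the difference between the expected costs of $\nu$ and $\pi$. Draw examples from enough fresh states that all empirical costs are accurate to $\eta^2/(4C)$, and call an $\eta^2/(2C)$-oracle. This carries out step 1.

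There are $(n/\delta)^{O(1/\epsilon)}$ calls in total. By Hoeffding's inequality, $(n/\delta)^{O(1/\epsilon)}\log(2|\Pi|)$ states make all of them accurate with probability at least $1-\delta/2$. If a round exceeds its bound on moves, we stop and predict the empty list. Inaccurate calls cost at most $\delta/2$ in expected reward.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we give an $(a,b,\eta)$-pair with $a\ge1/2$ and $2\eta\le\gamma$. It will satisfy $b/a\le\alpha-\epsilon/2$ in (i) and (ii), and $b/a=2/n$ in (iii) and (iv). The theorem then follows from Lemma~\ref{lem:hide}, with $\xi$ a small multiple of $\epsilon$ or of $1/n$ respectively.

\medskip
(i) Fix a small $\lambda$, and take $\kappa$ and $\omega$ from Lemma~\ref{lem:peaks}. Let $W=k=\lfloor\omega n/2\rfloor$. Let $\mathcal A$ consist of $N=\lceil e^{\omega^2k/8}\rceil$ independent uniform $k$-subsets of the $n$ items. For a fixed $R$ with $|R|\le k$ and a uniform $k$-set $A$, Hoeffding's inequality for sampling without replacement gives
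\begin{equation}\label{eq:overlap}
\Pr(|R\cap A|>\omega k)\le e^{-\omega^2k/2}.
\end{equation}
So all pairwise intersections in $\mathcal A$ have size at most $\omega k$, with probability tending to one.

For $s\in M$, let $q_{M,s}(A)$ be the probability that $s$ is first in $M$, under a uniform order conditioned to have $A$ as its first $k$ items. Its mean over a uniform $A$ is $1/|M|$. There are at most $n2^n$ pairs $(M,s)$. So, except with probability $2n2^n\exp(-2N^{1/3})$, every average of $q_{M,s}$ over $\mathcal A$ is within $N^{-1/3}$ of $1/|M|$. For large $n$, fix a family with both properties.

Let $f$ be the reward of Lemma~\ref{lem:peaks}. Let $\sigma$ be a uniform order conditioned to begin with a uniformly chosen member of $\mathcal A$. Apply one uniformly random relabeling of the items to both $f$ and $\sigma$. Then $a=1-\lambda$ and $\eta=nN^{-1/3}=e^{-\Omega_\lambda(n)}$ are valid parameters. After relabeling, each member of $\mathcal A$ is a uniform $k$-set. By \eqref{eq:overlap}, we may take
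\[
b=1-e^{-\kappa}+Ne^{-\omega^2k/2}.
\]
Since $\kappa\to1$ as $\lambda\to0$, small $\lambda$ and large $n$ give $b/a\le1-1/e+\epsilon/2$.

\medskip
In the remaining cases $f(P)=\one\{s^*\in P\}$ for a uniformly random item $s^*$, so $b=W/n$.

\medskip
(ii) Let $d$ be the largest integer with $d\equiv1\pmod4$ and $5d+7\le1/\epsilon$. Put $m=(d-1)/2$ and $w=1/(2d+2)$. Split $[\frac14,\frac34)$ into consecutive intervals $I_0,\dots,I_d$ of length $w$. Let $\psi=(-1)^j\binom dj/\binom dm$ on $I_j$, and $\psi=0$ elsewhere. Then $|\psi|\le1$ and $\int\psi=0$.

Give $s^*$ a position in $[0,1]$ with density $1+\psi$. Give the other items independent uniform positions, and let $\sigma$ sort by increasing position. Take $n=2W$.

Since $m$ is even,
\[
\sum_{j\le m}(-1)^j\binom dj=\binom{d-1}m\ge\frac12\binom dm .
\]
So $s^*$ has position below $\frac12$ with probability at least $\frac12+\frac w2$. Its density is at most $2$, so it has position below $\frac12-\frac w{25}$ with probability at least $\frac12+0.42w$. In that event, Chebyshev's inequality places it among the first $W$ items except with probability $O(1/(nw^2))$. For some $n=O(d^3)$ we may therefore take $a=\frac12+\frac{2w}5$. Then
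\[
b/a=1-\frac2{5d+7}\le1-2\epsilon .
\]

It remains to bound $\eta$. A candidate set without $s^*$ has a uniform answer. Suppose it contains $s^*$ and $t$ other items. By symmetry among the other items, the distance of the answer from uniform is
\[
\Big|\int_0^1\psi(y)(1-y)^t\,dy\Big|=\binom dm^{-1}\Big|\int_{I_0}\sum_{j=0}^d(-1)^j\binom dj(1-y-jw)^t\,dy\Big|.
\]
The inner sum is a $d$th finite difference with step $w$. It vanishes if $t<d$. Otherwise, bounding the $d$th derivative of $(1-y)^t$ on $[\frac14,\frac34]$ shows that its absolute value is at most
\[
w^d\,d!\binom td(3/4)^{t-d}\le(4w)^dd!,
\]
because $\binom td(1/4)^d(3/4)^{t-d}\le1$. Now use $\binom dm\ge2^d/(d+1)$ and $d!\le((d+1)/2)^d$. The distance is at most $\frac12(2w)^dd!\le2^{-d-1}$. We may take $\eta=2^{-d-1}$, and $d=\Theta(1/\epsilon)$.

\medskip
(iii) Let $W=1$. Put $s^*$ first or last with equal probability, and order the other items uniformly. Given $s^*$, every pairwise comparison is a fair coin. So $\eta=0$, $a=1/2$ and $b=1/n$.

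\medskip
(iv) Let the items be $\mathbb Z_n$, let $W=2$, and let $\mathcal B=\mathbb Z_n^2$. Behavior $(i,j)$ ranks the items in cyclic order. It starts from $i$ if the partial list is empty, and from $s+j$ if the last item of the list is $s$. Let $\sigma$ be uniform among the pairs with $i+j=s^*$. Its list always contains $s^*$, so $a=1$ and $b=2/n$. The answer to any query depends on $i$ alone or on $j$ alone, and each of these is uniform given $s^*$. So $\eta=0$.
\end{proof}

\end{document}
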